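# Trading Nonlinearity for Precision in Length-Independent State Tracking

Claude

*Autonomous unpublished manuscript*

## Abstract

A recurrent neural network that tracks a nondefinite automaton at every length, under a perturbation at every step, cannot be affine in its hidden state. We determine how much nonlinearity it needs. Let each update be affine on $P$ convex pieces, and let $T$ be the largest integer below the ratio of the signal range to twice the perturbation level. We prove that realization at unrestricted width reduces to a coding problem: label the steps of the automaton with $P$ labels so that the last $T$ symbols and labels determine its state. The number of states that can be *held* is exactly the number of $P$-ary necklaces of length $T$. *Tracking* attains the same rate: every automaton with $P^{(1-o(1))T}$ states is realizable, whatever its alphabet. In particular, one binary gate switching between two affine maps tracks every $n$-state automaton with $\log_2\log_2 n+O(1)$ bits per coordinate, which is optimal. One ReLU added to an affine recurrence also tracks every finite automaton, but its worst-case cost is $\Theta(\log n)$ bits per coordinate.

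## 1 Introduction

*Restoration* is the removal, by a recurrence, of the numerical error left by its earlier steps. Brandoit et al. (2026) make it the basis of *length-independent* state tracking, in which a recurrent neural network (RNN) must follow a finite automaton forever although every step is perturbed. They show that affine recurrences then realize only definite automata, whose state is a function of a bounded suffix of the input. Their Neural Finite-State Machine (NFSM) realizes every $n$-state automaton by applying an $n$-way $\arg\max$ to the hidden state at each step.

These results describe two extremes: no restoration, and restoration of the whole state at every step. Many recurrences lie in between, with a wide linear part and a few nonlinear units or gates. Experiments suggest that a single nonlinear unit can already change what a recurrence remembers (Brenner and Koppe, 2026). We ask three questions: (i) Which automata can be realized with a given number of affine pieces and a given precision? (ii) Does updating a state cost more than holding it? (iii) Does it matter whether the nonlinearity selects the transition matrix or only adds to the state?

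A step with $P$ pieces makes one discrete choice, worth $\log_2P$ bits. The linear part can protect that choice for a number of steps $T$ set by the precision. The product $T\log_2P$ turns out to be the capacity of the recurrence, to first order.

(i) Realization is equivalent to the existence of a code on a sliding window of length $T$. The reduction gives the precision threshold exactly (Section 3).

(ii) A recurrence holds one state per $P$-ary necklace of length $T$, and no more, at any width (Section 4). It can apply arbitrary transitions to $P^{(1-o(1))T}$ states, so updating is free to first order (Section 5).

(iii) One additive ReLU realizes every finite automaton. However, $r$ such units need a signal-to-perturbation ratio $\Omega(\sqrt n/r)$ on a target for which one gate needs $\Theta(\log n)$ (Section 6).

Section 7 states the consequences and limits. Appendix A discusses related work, and Appendix B contains the proofs.

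## 2 Formalization

We use the model of Brandoit et al. (2026) and add measures of nonlinearity and precision. Logarithms without a base are binary, and $[P]=\{0,\dots,P-1\}$.

**Automata and runs.** A *target* is a semiautomaton $(Q,\Sigma,\delta)$ with $n=|Q|\ge2$ states and a finite alphabet. A word $w$ acts by $\delta_w:Q\to Q$. A *run* is a pair $(q,w)$, of length $|w|$ and with final state $\delta_w(q)$.

The target *has predecessors* if every state has the form $\delta_x(q)$ with $x\in\Sigma$. Adding a symbol that acts as the identity ensures this, and a realization of the enlarged target also realizes the original one.

**Length-independent realization.** An RNN consists of maps $\Phi_x$ of a normed space $\mathcal H=\mathbb R^d$, an encoding $\iota:Q\to\mathcal H$ and a partial readout $\pi:\mathcal H\rightharpoonup Q$. An *$\eta$-trajectory* of a run $(q,x_1\cdots x_L)$ is a sequence with
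$$h_0=\iota(q),\qquad \|h_t-\Phi_{x_t}(h_{t-1})\|\le\eta .$$
Let $U^\star$ be the set of endpoints of all $\eta$-trajectories. The RNN *realizes* the target at $\eta>0$ if:

- **(T1)** the endpoint of every $\eta$-trajectory decodes to the final state of its run;
- **(T2)** $U^\star$ is bounded.

**Resolution.** Let $U^0\subseteq U^\star$ be the set reached without perturbation. The *resolution* of a realization and its *perturbed resolution* are
$$R=\frac{\operatorname{diam}U^0}{2\eta},\qquad R^\star=\frac{\operatorname{diam}U^\star}{2\eta}\ \ge R .$$
The precision cost in Brandoit et al. is $\log(1+4R^\star)$ bits per coordinate. Our impossibility results hold in every norm. Our constructions use the maximum norm, which bounds the error in each coordinate.

**Definition 2.1 (Pieces).** A recurrence *has $P$ pieces* if, for every $x$, the space $\mathcal H$ is partitioned into at most $P$ convex sets on each of which $\Phi_x$ is affine. The sets and the affine maps may depend arbitrarily on $x$. Continuity is not required.

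An affine recurrence has one piece, and an NFSM head with $n$ indices has $n$. A step computed by a feedforward network with $r$ ReLU or threshold units has at most $2^r$. A recurrence with *one gate* has two:
$$\Phi_x(h)=A_{x,y}h+b_{x,y},\qquad y=\mathbb 1\big[\langle c_x,h\rangle>0\big]. \tag{1}$$

## 3 Realization with few pieces is coding on a sliding window

Two hidden states that use the same piece behave affinely along the segment between them. While they keep using the same pieces, perturbations can move them towards each other, and they can meet after about $R$ steps. Distinct states must therefore keep making distinct choices.

**Definition 3.1 (Window code).** A labeling assigns to each nonempty run a label in $[P]$, regarded as the label of its last step. A run of length $L$ thus produces pairs $(x_1,y_1),\dots,(x_L,y_L)$ of symbols and labels. Its *window* consists of the last $T$ pairs. The labeling is a *$(P,T)$-code* if any two runs of length greater than $T$ with the same window have the same final state.

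Write $T_P$ for the least $T$ for which the target has a $(P,T)$-code, with $T_P=\infty$ if there is none. A code remains a code when $P$ or $T$ increases.

**Theorem 3.2 (Realization by window codes).**

(i) *If a recurrence with $P$ pieces realizes the target with $R\le T+1$, at any width and in any norm, then the target has a $(P,T)$-code.*

(ii) *Suppose the target has predecessors and a $(P,T)$-code with $T\ge1$. For every $\rho>T$, a recurrence with $P$ pieces realizes it with $R\le\rho$ and $R^\star\le2\rho$, at width at most $T(n+P|\Sigma|)(P|\Sigma|)^{T-1}$. For $P=2$, it has the form (1).*

*Hence a target with predecessors is realizable with $P$ pieces and resolution at most $\rho$ if and only if $\rho>T_P$.*

For $P=1$ the labels carry no information, and a target with predecessors has a code exactly when its last $T$ symbols determine its state. This recovers the definite boundary of Brandoit et al. It also shows that the threshold $\eta<1/(2T)$ of their shift register is optimal for a signal of range one.

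The construction in (ii) stores the answers to a fixed list of questions about the window, for each possible continuation of the run. The affine maps only copy coordinates and write constants. No coordinate is rounded, but none carries an error older than $T$ steps.

## 4 Static restoration holds one state per necklace

Brandoit et al. distinguish *static* restoration, which returns a perturbed state to itself, from *dynamic* restoration, which also executes a transition. The static problem is the *register*: $n$ states and one symbol acting as the identity.

A *necklace* is a word in $[P]^T$ considered up to rotation. With $\varphi$ denoting Euler's totient, their number is
$$Z(P,T)=\frac1T\sum_{j\mid T}\varphi(j)\,P^{T/j},\qquad \frac{P^T}{T}\le Z(P,T)\le P^T .$$

**Theorem 4.1 (Exact static capacity).** *Let $T\ge1$ and $T<\rho\le T+1$. The $n$-state register is realizable with $P$ pieces and resolution at most $\rho$ if and only if $n\le Z(P,T)$.*

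*In particular, if $F$ has $P$ pieces, a region of diameter at most $2\eta(T+1)$ contains at most $Z(P,T)$ disjoint nonempty sets $V$ with $F(V)+\{e:\|e\|\le\eta\}\subseteq V$.*

The second statement bounds the *robust capacity* of Brandoit et al. by $\log Z(P,T)$ bits. Their result that affine maps have capacity zero is the case $Z(1,T)=1$.

With two pieces and $T=1,\dots,8$, the largest registers have $2,3,4,6,8,14,20,36$ states. At resolution $256$, two pieces hold more than $247$ bits. For two pieces, the optimum is attained by a circulating delay line of width $T$ with one threshold:
$$F(h_1,\dots,h_T)=\big(\mathbb 1[h_T>\tfrac12],\,h_1,\dots,h_{T-1}\big). \tag{2}$$

## 5 Dynamic restoration attains the static rate

The delay line can be read from any starting point because its content never changes. A tracked state changes while it is being written. If the labels spell the state in blocks of $\log_Pn$ steps, a window needs about twice that length to be sure of containing a whole block. Shorter blocks do not obviously help, since the input can permute the states so that each new block repeats what earlier blocks already said.

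The factor of two can nevertheless be removed.

**Theorem 5.1 (Short codes for every automaton).** *Every target with $n\ge4$ states has:*

(i) *for every $P\ge2$, a $(P,T)$-code with $T\le\log_Pn+O\big(\sqrt{\log n\,\log\log n}\big)$;*

(ii) *for every $T\ge1$, a $(P,T)$-code with $P=O\big(T^2\,n^{1/T}\log n\big)$.*

*The constants are absolute. In particular, they do not depend on the alphabet.*

In the proof, each short block carries a fingerprint of the current state and the index of the fingerprint function. A reader who starts at any block maintains a list of candidate states. The labeling simulates all readers who started recently and, after seeing the input so far, chooses one function that serves them all. Naming this function costs only $O(\log\log n)$ bits.

**Corollary 5.2 (Exchange rate between pieces and resolution).** *Let $n(P,T)$ be the largest $n$ such that every target with at most $n$ states is realizable with $P$ pieces and $R\le T+1$. Then $n(P,T)\le Z(P,T)$, and*
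$$\log n(P,T)=(1-o(1))\,T\log P\qquad\text{as }P^T\to\infty,$$
*uniformly over $P\ge2$ and $T\ge1$.*

The NFSM lies at the end $T=1$, $P=n$ of this tradeoff. At the other end, one gate realizes every $n$-state target at resolution $(1+o(1))\log n$. The leading constant is optimal, and the width is polynomial in $n$ for a fixed alphabet.

A target that merges states quickly may need much less. The same proof estimates the cost of each individual target.

**Corollary 5.3 (The cost of a given target).** *Let $P\ge2$ and $n\ge4$. Let $T_0$ be the least integer $j\ge0$ such that $|\delta_w(Q)|\le P^j$ for every word $w$ of length $j+1$. Then*
$$T_0\le T_P\le 2T_0+O\big(\sqrt{T_0\log\log n}+\log\log n\big).$$

## 6 One ReLU suffices, at an exponentially larger resolution

The gate in (1) replaces the entire transition matrix. An ordinary neuron only adds a multiple of one vector. A recurrence has *$r$ additive units* if
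$$\Phi_x(h)=A_xh+b_x+\sum_{i=1}^r v_{x,i}\,\phi_i\big(\langle c_{x,i},h\rangle+d_{x,i}\big). \tag{3}$$
Here each $\phi_i:\mathbb R\to\mathbb R$ is independent of $x$ and is affine on each of at most three intervals partitioning $\mathbb R$. This covers the ReLU, the threshold and the hard tanh.

**Theorem 6.1 (One ReLU realizes every finite automaton).** *Every $n$-state target is realized by a recurrence with one additive ReLU, at width $O(n^4)$ and with $R^\star=O(n^5)$, whatever its alphabet. At unrestricted width, $R^\star=O(n^2)$ suffices.*

The ReLU emits isolated pulses, and the gaps between them encode the state. Each pulse inhibits the unit at all but certain later times, and exactly one gap is permitted by all recent pulses. The update is continuous and uses no external clock or positional input.

The polynomial resolution cannot be avoided. The *permutation target* has $n$ states and one symbol for each permutation of them.

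**Theorem 6.2 (Additive units need polynomial resolution).** *If a recurrence with $r$ additive units realizes the permutation target, at any width and in any norm, then $rR^\star=\Omega(\sqrt n)$.*

Within $O(R^\star)$ steps, the units can write to only $O(rR^\star)$ directions and read from only as many. Perturbations make the remaining directions irrelevant. Each symbol therefore has $O((rR^\star)^2)$ effective parameters with which to specify one of $n!$ permutations.

**Table 1. Precision needed for the permutation target, at unrestricted width.**

| Nonlinearity per step | Perturbed resolution $R^\star$ | Bits per coordinate |
|---|---|---|
| None | not realizable | not realizable |
| One additive ReLU | $\Omega(\sqrt n)$ and $O(n^2)$ | $\Theta(\log n)$ |
| One gate | $\Theta(\log n)$ | $\log\log n+O(1)$ |
| $n$-way $\arg\max$ (NFSM) | $O(1)$ | $O(1)$ |

The separation between gates and additive units is specific to dynamic restoration. The delay line (2) has one additive unit and is optimal among all two-piece recurrences for holding a state.

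## 7 Discussion

Length independence does not require a recurrence to restore its whole state at every step. One binary decision per step suffices, provided that the linear part protects the decisions until together they identify the state. Nonlinearity and precision then trade off according to $\log n\approx R\log P$. An extra bit per coordinate doubles this capacity, whereas it leaves the capacity of an affine recurrence at zero.

These results concern what can be represented, and make no claim about learning. The unperturbed runs of our constructions visit finitely many points, so they can be evaluated by a parallel scan of tables, but with larger tables than an NFSM needs.

Three quantitative questions remain open. For fixed $P$, the worst-case excess $T_P-\log_Pn$ lies between $\Omega(\log\log n)$ and $O(\sqrt{\log n\log\log n})$. The resolution exponent for one ReLU lies between $1/2$ and $2$. Finally, our thresholds are attained in the maximum norm and may be larger in the Euclidean norm.

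## A Related work

**Error control in recurrences.** The perturbation model, robust capacity and the distinction between static and dynamic restoration are due to Brandoit et al. (2026). Theorem 3.2 extends two of their arguments to piecewise-affine maps: pushing two isometric trajectories together, and storing a definite automaton in a shift register. Chung et al. (2026) also show that affine maps cannot correct errors along the directions that separate preserved states. They find experimentally that several state-dependent nonlinearities can.

**Few nonlinear units.** Brenner and Koppe (2026) vary the number of ReLUs in an otherwise linear RNN, and report that one often solves a copy task with a fixed delay. Delay-based reservoirs share one nonlinear node through externally timed multiplexing (Appeltant et al., 2011). The inhibition rule in Theorem 6.1 resembles the recursion for losing positions in subtraction games, whose multi-heap versions can simulate computation (Larsson and Wästlund, 2013).

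Alon et al. (1991) and Indyk (1995) bound the number of threshold neurons needed to simulate an automaton, with lower bounds obtained by counting networks. Theorem 6.2 also ends by counting. It must first eliminate an unlimited number of analog linear units, which it does with finite-horizon versions of the reachable and unobservable subspaces of Kalman (1963).

**Feedback and delay lines.** A window code is a finite-memory machine in the sense of Gill (1962), with outputs that we are free to design. Friedman (1966) showed that one binary feedback loop suffices for every synchronous sequential circuit, which is the discrete antecedent of the finiteness of $T_2$. The map (2) is the regenerating delay-line memory described by von Neumann (1945). The combinatorial bound behind Theorem 4.1 is due to Mykkeltveit (1972).

**Fingerprints.** Lemma B.1 is a list version of a technique from Muchnik's theorem (Muchnik, 2002; Musatov et al., 2011), and is close to the invertible functions of Bauwens and Zimand (2019). We prove the form we need. The block markers are those of prefix-synchronized codes (Gilbert, 1960).

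**What is new here.** To our knowledge, the following have not appeared before:

- the exact reduction from perturbed piecewise-affine recurrences to window codes, and the resulting capacity;
- codes of asymptotically optimal window length for arbitrary automata;
- realization of every finite automaton with one ReLU under persistent perturbation;
- the width-independent separation between gates and additive units.

## B Proofs of theorems and lemmas

### B.1 Window codes

**Proof of Theorem 3.2(i).** Label the run $(q,wx)$ by the index of the piece of $\Phi_x$ containing $\Phi_w(\iota(q))$. Take two runs of length greater than $T$ with the same window $(x_1,y_1)\cdots(x_T,y_T)$. Let $h_0,\dots,h_T$ and $h'_0,\dots,h'_T$ be their last $T+1$ unperturbed hidden states. Put
$$e_t=\frac{h'_t-h_t}{2(T+1)},\qquad g_t=h_t+(t+1)e_t\qquad(0\le t\le T).$$
Since $R\le T+1$, we have $\|e_t\|\le\eta$.

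For $t\ge1$, the points $h_{t-1}$ and $h'_{t-1}$ lie in one convex piece of $\Phi_{x_t}$, and $g_{t-1}$ lies between them. Therefore
$$\Phi_{x_t}(g_{t-1})=h_t+te_t=g_t-e_t .$$
Because the first run has length greater than $T$, the point $h_0$ is the output of a step, and that step can be perturbed to give $g_0=h_0+e_0$. Thus $g_T=(h_T+h'_T)/2$ is the endpoint of an $\eta$-trajectory of the first run. By symmetry, it is also the endpoint of an $\eta$-trajectory of the second. By (T1), the final states agree. ∎

**Proof of Theorem 3.2(ii).**

*A machine on windows.* Let $\Gamma=\Sigma\times[P]$, and let $W\subseteq\Gamma^T$ be the set of windows of runs of length greater than $T$. Each $\omega\in W$ determines a final state $\operatorname{st}(\omega)$. Write $\operatorname{last}(\cdot)$ for the last $T$ pairs of a sequence.

For $\omega\in W$ and $x\in\Sigma$, choose a run of length greater than $T$ with window $\omega$, extend it by $x$, and call the new label $f(\omega,x)$. Then
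$$\omega'=\operatorname{last}\big(\omega\,(x,f(\omega,x))\big)\in W,\qquad \operatorname{st}(\omega')=\delta_x(\operatorname{st}(\omega)). \tag{4}$$
Extend $f$ and $\operatorname{st}$ arbitrarily to all of $\Gamma^T$.

*Coordinates.* Consider the $P|\Sigma|+n$ Boolean functions
$$g_{x,y}(\omega)=\mathbb 1[f(\omega,x)=y],\qquad g_q(\omega)=\mathbb 1[\operatorname{st}(\omega)=q].$$
The hidden state has a coordinate $h[g,v]$ for each such $g$ and each word $v$ over $\Gamma$ with $0\le|v|<T$. This gives the stated width. Define points $p_\omega$, and affine maps $L_\gamma$ for $\gamma\in\Gamma$, by
$$p_\omega[g,v]=g(\operatorname{last}(\omega v)),\qquad
L_\gamma(h)[g,v]=\begin{cases}h[g,\gamma v],&|v|<T-1,\\ g(\gamma v),&|v|=T-1.\end{cases}$$
Substitution gives $L_\gamma(p_\omega)=p_{\operatorname{last}(\omega\gamma)}$.

With $\varepsilon$ the empty word, set
$$\Phi_x(h)=L_{(x,y)}(h)\ \text{ for }\ y=\arg\max_{y'}h[g_{x,y'},\varepsilon],\qquad \pi(h)=\arg\max_qh[g_q,\varepsilon].$$
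Ties go to the smallest index. Each piece is an intersection of half-spaces and is therefore convex. For $P=2$ this is the form (1).

Since the target has predecessors, each state $q$ ends a run of length greater than $T$. Set $\iota(q)=p_\omega$ for some $\omega\in W$ with $\operatorname{st}(\omega)=q$.

*Perturbations.* Let $\eta=1/(2\rho)$, so that $T\eta<1/2$. For $\omega\in W$, put
$$V_\omega=\{p_\omega+e:\ |e[g,v]|\le(T-|v|)\eta\ \text{ for all }g,v\}.$$
On $V_\omega$, every error is below $1/2$. The selected piece is therefore $f(\omega,x)$, and the readout is $\operatorname{st}(\omega)$. After the affine update, coordinate $[g,v]$ has error at most $(T-|v|-1)\eta$, and the perturbation adds at most $\eta$. A perturbed step thus maps $V_\omega$ into $V_{\omega'}$, with $\omega'$ as in (4). This proves (T1).

Finally, $U^0\subseteq\{0,1\}^d$ and $U^\star\subseteq[-\frac12,\frac32]^d$. This gives (T2), $R\le\rho$ and $R^\star\le2\rho$.

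For the last sentence of the theorem, note that a target with predecessors and $n\ge2$ has no $(P,0)$-code. Apply (ii) with $T=T_P$ for sufficiency, and (i) with $T=\lceil\rho\rceil-1$ for necessity. ∎

### B.2 Static restoration

The de Bruijn graph on $[P]^T$ has an edge from $y_1\cdots y_T$ to $y_2\cdots y_{T+1}$ for all choices of the letters. We use the following theorem (Mykkeltveit, 1972; see also Champarnaud et al., 2004): *some set of $Z(P,T)$ vertices meets every directed cycle of this graph.*

**Proof of Theorem 4.1.** By Theorem 3.2, it suffices to show that the register has a $(P,T)$-code exactly when $n\le Z(P,T)$.

If $n\le Z(P,T)$, assign distinct necklaces to the states. Label the runs from each state by repeating a representative of its necklace. Every window is a rotation of that representative and so identifies the state.

Conversely, in any code, the windows of the runs from a fixed state, at lengths greater than $T$, form an infinite walk in the de Bruijn graph. That walk contains a directed cycle. Walks from different states have no common vertex. There are thus $n$ vertex-disjoint cycles, and $n\le Z(P,T)$.

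For the second statement, given $n$ such sets $V_q$, choose $\iota(q)\in V_q$ and decode $V_q$ as $q$. Then $F$ realizes the register with $R\le T+1$. ∎

In (2), coordinate $j$ has error at most $j\eta$. If $T\eta<1/2$, rounding all coordinates returns a rotation of the initial binary word, so (2) attains the bound for $P=2$.

### B.3 Dynamic restoration

**Lemma B.1 (Fingerprints that shorten every list).** *Let $m,M\ge1$ be integers and $s=2m\lceil\log 3n\rceil$. There are maps $F_1,\dots,F_s:Q\to[M]$ and sets $\Lambda(S,i,z)\subseteq S$, for $S\subseteq Q$, $1\le i\le s$ and $z\in[M]$, such that:*

(a) *$|\Lambda(S,i,z)|\le\max\{1,\ 33m|S|/M\}$;*

(b) *for each $q\in S$, fewer than $s/m$ indices $i$ satisfy $q\notin\Lambda(S,i,F_i(q))$.*

**Proof.** Choose all values $F_i(q)$ independently and uniformly. Put $\theta(k)=\lceil11mk/M\rceil$.

Fix a set $S$ of size $k\ge1$ and reveal its $ks$ values in a fixed order. Call $(q,i)$ *late* if at least $\theta(k)$ elements of $S$ have already received the value $F_i(q)$ under $F_i$. At most $k/\theta(k)$ values can have been received that often. Given the past, a pair is therefore late with probability at most $1/(11m)$.

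For $a=ks/(2m)=k\lceil\log3n\rceil$, the probability of at least $a$ late pairs is at most
$$\binom{ks}{a}(11m)^{-a}\le(2\mathrm e/11)^a\le2^{-a}\le(3n)^{-k}.$$
There are at most $n^k$ sets of size $k$, and $\sum_{k\ge1}3^{-k}<1$. We can thus fix the maps so that every nonempty $S$ has fewer than $|S|s/(2m)$ late pairs.

Call $(q,i)$ *crowded in $S$* if at least $2\theta(|S|)$ elements of $S$ have the value $F_i(q)$ under $F_i$. At least half of the pairs in such a fiber are late. Hence fewer than $|S|s/m$ pairs are crowded, and some $q\in S$ is crowded for fewer than $s/m$ indices.

Starting from $S$, repeatedly remove such an element from the remaining set. Let $S_q$ be the set remaining just before $q$ is removed, and define
$$\Lambda(S,i,z)=\{q\in S:\ F_i(q)=z\text{ and }(q,i)\text{ is not crowded in }S_q\}.$$
Property (b) holds by the choice of the removed elements.

For (a), let $q$ be the first element of a nonempty $\Lambda(S,i,z)$ to be removed. The whole list lies in the fiber of $q$ in $S_q$, so its size is at most $2\theta(|S|)-1$. The inequality $2\lceil u\rceil-1\le\max\{1,3u\}$, valid for $u>0$, completes the proof. ∎

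**Lemma B.2 (A code from a bound on images).** *Let $n\ge4$ and $P\ge2$. Suppose $|\delta_w(Q)|\le N\le n$ for every word $w$ of length $\ell$, and put $\lambda=\log_PN$. Then*
$$T_P\le\ell+\lambda+O\big(\sqrt{\lambda\log\log n}+\log\log n\big).$$

**Proof.** Apply Lemma B.1 with
$$m=\max\big\{1,\ \big\lceil\sqrt{\lambda/\log\log n}\,\big\rceil\big\},\qquad M=\lceil33mN^{1/m}\rceil .$$

*Blocks.* Put $p=\lceil\log_P(2sM)\rceil$ and $a=\lceil\log_P(2p)\rceil$. At least $P^p(1-pP^{-a})\ge sM$ words $u\in[P]^p$ avoid $0^a$. Assign a distinct such word to each message $(i,z)$, and write that message as the block of labels
$$0^a\,1\,u\,1,\qquad\text{of length } b=a+p+2 .$$
In a concatenation of blocks, $0^a$ occurs exactly at the starts of blocks.

*Labels.* Cut a run into blocks of $b$ steps. Let $q_j$ be the state just before block $j$, and $w_j$ the word read during it. Block $j$ carries the message $(i_j,z_j)$, where $z_j=F_{i_j}(q_j)$ and $i_j$ is chosen below.

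For each block $\beta$ preceded by at least $\ell$ steps, let $v_\beta$ be the last $\ell$ symbols before it. Define lists
$$S_{\beta,\beta}=\delta_{v_\beta}(Q),\qquad S_{\beta,j+1}=\delta_{w_j}\big(\Lambda(S_{\beta,j},i_j,z_j)\big)\quad(\beta\le j<\beta+m). \tag{5}$$

We maintain the invariant $q_j\in S_{\beta,j}$, which holds for $j=\beta$. At the start of block $j$, at most $m$ lists $S_{\beta,j}$ have $j-m<\beta\le j$, and all are determined by the past of the run. By Lemma B.1(b), each excludes fewer than $s/m$ indices. Some index $i$ therefore satisfies
$$q_j\in\Lambda(S_{\beta,j},i,F_i(q_j))$$
for all these lists. Let $i_j$ be the least such index. The invariant is preserved whatever $w_j$ is, and each label depends only on the run so far.

By Lemma B.1(a),
$$|S_{\beta,j+1}|\le\max\{1,\ N^{-1/m}|S_{\beta,j}|\}.$$
Since $|S_{\beta,\beta}|\le N$, it follows that $S_{\beta,\beta+m}=\{q_{\beta+m}\}$.

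*Reading a window.* Let $T=\ell+(m+1)b$. In a window of length $T$, find the first occurrence of $0^a$ that starts after position $\ell$. It starts a block $\beta$. The window contains the $\ell$ symbols before that block and $m$ complete blocks beginning with it. These determine all the lists in (5), hence $q_{\beta+m}$. The remaining symbols of the window give the final state. The labeling is therefore a $(P,T)$-code.

Since $m\le\log n$, we have $b=\lambda/m+O(\log\log n)$. Thus
$$T=\ell+\lambda+\lambda/m+O(m\log\log n),$$
and the choice of $m$ gives the claim. ∎

**Proof of Theorem 5.1.** For (i), apply Lemma B.2 with $\ell=0$ and $N=n$.

For (ii), use the labeling from its proof with $\ell=0$, $N=n$ and $m=T$, but let each block be a single step whose label is the whole message $(i_j,z_j)$. No marker is needed, and any $T$ consecutive steps reduce the list to the final state. The number of labels is
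$$sM=2T\lceil\log3n\rceil\,\lceil33Tn^{1/T}\rceil=O(T^2n^{1/T}\log n).\qquad∎$$

**Proof of Corollary 5.2.** The register gives $n(P,T)\le Z(P,T)\le P^T$.

For the converse, fix $0<\alpha<1$ and let $n=\lfloor P^{T/(1+\alpha)}\rfloor$ be large. Pad the target to $n$ states with fixed states, and add an identity symbol. By Theorem 3.2(ii), it suffices to find a $(P,T')$-code for $T'=\min\{T,\lceil2\log n\rceil\}$. Note that $P^{T'}\ge n^{1+\alpha}$.

If $P\ge(\log n)^{8/\alpha}$, then $P/n^{1/T'}\ge P^{\alpha/2}\ge(\log n)^4$, and Theorem 5.1(ii) applies. Otherwise,
$$T'-\log_Pn\ \ge\ \alpha\log_Pn\ \ge\ \frac{\alpha^2\log n}{8\log\log n},$$
and Theorem 5.1(i) applies. In both cases, how large $n$ must be depends only on $\alpha$. ∎

**Proof of Corollary 5.3.** Given a $(P,T)$-code and a word $w$ of length $T+1$, the runs $(q,w)$ have at most $P^T$ windows. Hence $|\delta_w(Q)|\le P^T$, which gives $T\ge T_0$. For the upper bound, apply Lemma B.2 with $\ell=T_0+1$ and $N=\min\{n,P^{T_0}\}$. ∎

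### B.4 One ReLU

**Proof of Theorem 6.1.** Add an identity symbol, and identify $Q$ with $\{0,\dots,n-1\}$. Write $q_t$ for the state at time $t$.

*Gaps.* Put $B=12n^2$ and $(a_0,a_1,a_2)=(1,n,n+1)$. For a state $q$ and a phase $c\in\{0,1,2\}$, define
$$G(q,c)=B+3a_cq+c\ \in\ [B,\,5B/4).$$
Phases are added modulo $3$. We have $G(q,c)\equiv c\pmod 3$, and $G(q,c)$ determines $(q,c)$.

The sum $G(q,c)+G(q',c+1)$ determines $(q,q',c)$. Indeed, its residue modulo $3$ gives $c$, and each of $q+nq'$, $nq+(n+1)q'$ and $(n+1)q+q'$ determines $(q,q')$.

*The pulse rule.* A pulse at time $\tau$ *blocks* time $\tau+j$, for $1\le j<4B$, unless one of the following holds:

(a) $j=G(q,c)$ for some $(q,c)$;

(b) $j=G(q,c)+G(q',c+1)$ with $q'=\delta_u(q)$, where $u=x_{\tau+1}\cdots x_{\tau+G(q,c)}$;

(c) $j\ge3B$ and $j\equiv0\pmod3$.

A pulse occurs at a positive time exactly when no earlier pulse blocks it. We claim that this rule continues the sequence
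$$t_{k+1}=t_k+G(q_{t_k},\,k\bmod3). \tag{6}$$
To start from a state $q$, take a past consisting of identity symbols, with $t_0=0$ and pulses at the times $t_k$, $k\le0$, given by (6).

Suppose the pulses up to time $t_k$ follow (6), and let $t_k<t\le t_{k+1}$. Since $t-t_k<5B/4$, the pulse at $t_k$ blocks $t$ unless $t-t_k=G(q',c')$ for some $(q',c')$. In that case,
$$t-t_{k-1}\in[2B,5B/2),\qquad t-t_{k-2}\in[3B,15B/4),$$
and earlier pulses are at distance at least $4B$.

The pulse at $t_{k-2}$ can permit $t$ only through (c). This means $(k-2)+(k-1)+c'\equiv0$, or $c'\equiv k\pmod3$. Given this phase, the pulse at $t_{k-1}$ can permit $t$ only through (b), and by uniqueness of the sum it does so exactly when $q'=q_{t_k}$. Thus $t_{k+1}$ is the first unblocked time after $t_k$, which proves the claim.

*Polynomial width.* The hidden state consists of vectors $z[q,c,j]\in\mathbb R^n$ for $1\le j<4B$. Its width is below $12n^2B=O(n^4)$. Define a linear functional $I(h)=\sum_jI_j(h)$ as follows:

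- if $j$ satisfies (a) or (c), then $I_j=0$;
- if $j=G(q,c)+G(q',c+1)$, then $I_j$ is the sum of the entries of $z[q,c,j]$ other than entry $q'$;
- otherwise, $I_j$ is the sum of all entries of $z[0,0,j]$.

Let $E_x$ be the matrix sending each basis vector $\mathbf 1_q$ to $\mathbf 1_{\delta_x(q)}$. The update is
$$y_t=\operatorname{ReLU}\big(1-2I(h_{t-1})\big),\qquad z_t[q,c,1]=y_t\mathbf 1_q,$$
$$z_t[q,c,j+1]=\begin{cases}E_{x_t}\,z_{t-1}[q,c,j],&j\le G(q,c),\\ z_{t-1}[q,c,j],&j>G(q,c).\end{cases}$$
This has the form (3) with one ReLU. Encode $q$ by the content these delay lines have after the past described above, with $y_\tau=1$ at its pulses and $y_\tau=0$ elsewhere.

The matrices $E_x$ do not increase the $\ell_1$ norm. On any $\eta$-trajectory, $z_t[q,c,j]$ is therefore within $4Bn\eta$, in that norm, of
$$y_\tau\mathbf 1_{\delta_u(q)},\qquad \tau=t+1-j,$$
where $u$ consists of the first $\min\{j-1,G(q,c)\}$ symbols after time $\tau$. Consequently, $I(h_{t-1})$ is within $16B^2n\eta$ of the sum of $y_\tau$ over the times $\tau$ at which a pulse would block $t$.

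Take $\eta=1/(96B^2n)$, so that this error is at most $1/6$. We show by induction that $y_t\in[2/3,4/3]$ at pulses and $y_t=0$ elsewhere. If $t$ is blocked, then $I(h_{t-1})\ge2/3-1/6=1/2$, so $y_t=0$. Otherwise $|I(h_{t-1})|\le1/6$, so $y_t\in[2/3,4/3]$. All coordinates thus stay in $[-1/6,3/2]$, which gives (T2) and $R^\star=O(n^5)$.

For the readout, threshold every coordinate at $1/3$. This recovers the ages of the stored pulses and the corresponding basis vectors exactly. Suppose $t_k\le t<t_{k+1}$. The gap between the last two pulses gives $q_{t_{k-1}}$ and its phase $c$. The vector $z_t[q_{t_{k-1}},c,t+1-t_{k-1}]$ then gives $q_{t_k}$, and $z_t[q_{t_k},c+1,t+1-t_k]$ gives $q_t$. This proves (T1).

*Quadratic resolution.* We implement the same rule with less accumulated error. For a word $v$ over $\Sigma$ with $|v|<4B-1$, let $\mu(v)=1$ if a pulse followed by the symbols $v$ blocks the time at lag $|v|+1$, and let $\mu(v)=0$ otherwise. Use one coordinate for each such $v$, with
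$$\Phi_x(h)[v]=h[xv]+\mu(v)\operatorname{ReLU}(1-2h[\varepsilon]),$$
where $h[xv]=0$ if $xv$ is too long.

Unrolling shows that $h_{t-1}[\varepsilon]$ is the same sum of blocking pulses, now with error at most $4B\eta$. The induction above applies with $\eta=1/(24B)$. Add plain delay lines holding the last $4B$ values of $y_t$ and the last $4B$ one-hot symbols. Their errors are at most $1/6$, so they give the last gap and all symbols since its start, which determine $q_t$.

At most four pulses contribute to any coordinate. Hence $\operatorname{diam}U^\star\le6$ and $R^\star=O(n^2)$. ∎

### B.5 The lower bound for additive units

We use two published facts.

- *Auerbach's lemma.* A normed space of finite dimension $k$ has linear functionals $f_1,\dots,f_k$ of norm one with $\|z\|\le\sum_j|f_j(z)|$ for all $z$.
- *Sign patterns* (Warren, 1968; Goldberg and Jerrum, 1995). A family of $N\ge k$ polynomials of degree at most $D$ in $k$ real variables takes at most $(8\mathrm eDN/k)^k$ sign vectors in $\{-,0,+\}^N$. For $D=2$, this is at most $(44N)^k$, a bound that also holds trivially for $1\le N<k$.

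**Proof of Theorem 6.2.** Put $K=\lceil2R^\star\rceil$ and $m=rK$, so that $\operatorname{diam}U^\star\le K\eta$. Since $U^\star$ contains a ball of radius $\eta$, we have $R^\star\ge1$ and $K\le3R^\star$. It suffices to prove $m=\Omega(\sqrt n)$.

Write the update of the identity symbol as
$$\Psi(h)=Ah+b+V\phi(Ch+d_0),$$
where $V$ has $r$ columns, $C$ has $r$ rows, and $\phi$ applies $\phi_i$ to coordinate $i$. Define
$$\mathcal C=\sum_{j=0}^{K-1}\operatorname{range}(A^jV),\qquad \mathcal N=\bigcap_{j=0}^{K-1}\ker(CA^j).$$
Both $\mathcal C$ and $\mathcal H/\mathcal N$ have dimension at most $m$.

*Step 1: one translate of $\mathcal C$ contains a representative of every state.* Fix a state $q_0$. For any state $q$, put $\Delta_t=\Psi^t(\iota(q))-\Psi^t(\iota(q_0))$. Since $\|\Delta_t\|\le K\eta$, the sequence
$$g_0=\iota(q),\qquad g_t=\Psi(g_{t-1})-\Delta_t/K\quad(1\le t\le K)$$
is an $\eta$-trajectory. Its endpoint $u_q=g_K$ lies in $U^\star$ and decodes to $q$.

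Unrolling $\Psi$ gives $\Delta_t-A^t\Delta_0\in\sum_{j<t}\operatorname{range}(A^jV)$. Hence $A^{K-t}\Delta_t\equiv A^K\Delta_0$ modulo $\mathcal C$. Unrolling the perturbed trajectory now gives
$$u_q-\Psi^K(\iota(q_0))\ \equiv\ A^K\Delta_0-\frac1K\sum_{t=1}^KA^{K-t}\Delta_t\ \equiv\ 0\pmod{\mathcal C}.$$
All the points $u_q$ thus lie in one affine subspace of dimension at most $m$.

*Step 2: distinct states are separated modulo $\mathcal N$.* Suppose $u,u'\in U^\star$ and $\nu=u'-u\in\mathcal N$. For $K$ steps, the units receive the same inputs from both points. Hence $\Psi^t(u')-\Psi^t(u)=A^t\nu$ for $t\le K$, and this vector has norm at most $K\eta$.

The sequence $g_t=\Psi^t(u)+(t/K)A^t\nu$ satisfies
$$g_t-\Psi(g_{t-1})=A^t\nu/K\qquad(1\le t\le K).$$
It leads from $u$ to $\Psi^K(u')$ with perturbations of size at most $\eta$. By (T1), $\pi(u)=\pi(u')$.

It follows that, in the quotient norm,
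$$\|\Phi_x(u_q)-\Phi_{x'}(u_q)\|_{\mathcal H/\mathcal N}>2\eta\qquad\text{whenever }\delta_x(q)\ne\delta_{x'}(q). \tag{7}$$
Otherwise, perturbing each image by at most $\eta$ would give two points of $U^\star$ that agree modulo $\mathcal N$ but decode differently.

*Step 3: counting symbols.* Take Auerbach functionals $f_j$ on $\mathcal H/\mathcal N$. There are at most $m$ of them. Each maps $U^\star$ into an interval of length $K\eta$, in which we place $mK+1$ grid points at spacing $\eta/m$.

By (7), for any two distinct symbols $x,x'$ there are $q$ and $j$ such that $f_j(\Phi_x(u_q))$ and $f_j(\Phi_{x'}(u_q))$ differ by more than $2\eta/m$. A grid point lies strictly between these values. The $n!$ symbols therefore give distinct sign vectors for the quantities
$$f_j(\Phi_x(u_q))-\xi, \tag{8}$$
where $q$ and $j$ vary and $\xi$ ranges over the grid for $f_j$. There are at most $nm(mK+1)$ such quantities.

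By Step 1, they depend on $x$ through the following real parameters:

- at most $m(m+1)$ for the affine functions $f_j(A_xh+b_x)$ restricted to the subspace;
- at most $r(m+1)$ for the inputs of the units restricted to the subspace;
- at most $rm$ for the numbers $f_j(v_{x,i})$.

The total is at most $5m^2$. Which interval of $\phi_i$ is used at $u_q$, for all $i$ and $q$, is determined by the signs of at most $2rn$ affine functions of these parameters. Once those signs are fixed, each quantity in (8) is a polynomial of degree at most two in the parameters.

If $m>\sqrt n$, there is nothing to prove. Otherwise $r,K\le m\le\sqrt n$, so $2rn\le2n^{3/2}$ and $nm(mK+1)\le2n^{5/2}$. Applying the sign-pattern bound twice gives
$$n!\ \le\ (88n^{3/2})^{5m^2}\,(88n^{5/2})^{5m^2}=(88n^2)^{10m^2}.$$
Taking logarithms yields $m^2=\Omega(n)$. ∎
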